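# On the Limits of Certifying Robustness Transfer from the Sensitivity of a Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

Pretrained representations are usually shared by many downstream tasks. Nern et al. certify a linear probe by comparing its margin with the adversarial sensitivity of the representation, a quantity that needs no labels. We determine how much this approach loses when the representation is chosen as well as possible. For $k$ binary tasks on $\mathbb R^d$ under $\ell_\infty$ attacks, we prove that the worst-case loss in attack radius is $\Theta(\min\{\sqrt k,d\})$. There are tasks with average robust accuracy 99% on which no representation certifies more than 51%, even after the radius is divided by a factor of this order. The lower bound assumes nothing about width, continuity or the scale of the features. For $\ell_2$ attacks, the loss is polynomially smaller. Its exponent in $k$ lies between $1/3$ and $3/8$, and for many tasks it equals $\Theta(\sqrt{d\log d})$.

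## 1 Introduction

A common way to use a pretrained model is to freeze its representation $g$ and fit a linear probe for each downstream task. Nern et al. [1] bound the adversarial robustness of all such probes through one quantity, the largest Euclidean distance by which an attack can move $g(x)$. Its average is their *adversarial sensitivity (AS) score*. Their Theorem 1 uses the score to bound the adversarial loss, and their Theorem 2 certifies a prediction whose normalized margin is at least the sensitivity.

These results can be conservative. In a transfer from CIFAR-100 to CIFAR-10, robust accuracy is 42.2%, while 13.4% of the inputs meet the criterion [1, Tab. 3]. For a fixed $g$, a gap is expected, since an attack may move the features in a direction that the probe ignores. One could still hope that better pretraining removes it. For a single task, a suitable representation does remove it: the signed distance to the decision boundary.

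We show that the gap cannot be removed once the representation is shared, and we quantify it. Our contributions are the following:

- In Theorem 1, we prove that the optimal loss in attack radius for $k$ tasks is $\Theta(\min\{\sqrt k,d\})$ under $\ell_\infty$ attacks, and that no norm is worse. On the hard problems, certified accuracy falls to that of a constant classifier.
- In Corollary 1, we carry the lower bound over to the AS bound on the loss.
- In Theorem 2, we treat $\ell_2$ attacks. We construct representations that lose only $O(\min\{(k\log k)^{3/8},\sqrt{d\log d}\})$, and we prove that a loss of $\Omega(\min\{k^{1/3},\sqrt{d\log d}\})$ is necessary.

## 2 Related Work

**Transfer Learning & Robustness:** Shafahi et al. [2] observed that probes inherit robustness from frozen features. The closest work to ours is [1]. Qu et al. [3] use the same kind of Euclidean feature bound to let an encoder service certify its clients' classifiers. Later guarantees use an adversarial contrastive loss [4] or smoothed features [5]. These works give sufficient conditions for a given encoder. Zhu et al. [6] bound the downstream adversarial risk from below, also for a given encoder. We know of no earlier lower bound for the sensitivity criterion that holds for all encoders.

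**Limits of Certification:** Leino [7] proved that Lipschitz certification is complete for one classifier if its implementation may be chosen freely. Our $\sqrt k$ upper bound is the immediate extension of this fact. Dimension-dependent barriers are known for particular Lipschitz architectures [8] and for randomized smoothing [9, 10]. Yang et al. [9] derive theirs from metric cotype [11]. The criterion of [1] is harder to rule out than a global Lipschitz certificate. It need only hold at most inputs, so $g$ may jump arbitrarily elsewhere. It also compares two local quantities, whose common scale may vary without bound.

**Random Partitions:** Głuch and Urbanke [12] build robust classifiers from padded partitions. Our $O(d)$ upper bound is the standard padding bound, whose order is optimal for partitions of bounded diameter in every normed space [13]. The new results are the lower bounds and the two Euclidean upper bounds. We credit the tools in their proofs where we use them.

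## 3 Optimal Radius Loss

A *$k$-task problem* is a distribution of $(x,y_1,\dots,y_k)\in\mathbb R^d\times\{\pm1\}^k$. Let $B(x,\epsilon)$ be the closed ball in the attack norm. A representation is any Borel map $g:\mathbb R^d\to\mathbb R^r$, with $r$ arbitrary. Its sensitivity is
$$s_\epsilon(x)=\sup_{x'\in B(x,\epsilon)}\|g(x')-g(x)\|_2 .$$
Task $j$ has a probe $f_j(x)=\langle w_j,g(x)\rangle+b_j$, normalized so that $\|w_j\|_2=1$. The task is *certified* at $(x,y_j)$ if
$$y_jf_j(x)>0\qquad\text{and}\qquad y_jf_j(x)\ge s_\epsilon(x).\tag{1}$$
This says that the prediction is correct and meets the criterion of [1, Thm. 2]. No sound rule based only on $g(x)$, $s_\epsilon(x)$ and the probe certifies more, since the attack might move $g(x)$ in the direction $-y_jw_j$.

We compare the best certified accuracy with the best robust accuracy,
$$\mathrm{Cert}_\epsilon=\sup_{g,w,b}\frac1k\sum_j\mathbb P[(1)\text{ holds}],\qquad 
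\mathrm{Rob}_R=\sup_{h_1,\dots,h_k}\frac1k\sum_j\mathbb P[h_j\equiv y_j\text{ on }B(x,R)],$$
where the $h_j$ are Borel classifiers. Any such classifiers are linear probes on the shared representation $(h_1,\dots,h_k)$. A gap between the two quantities is therefore due to the certificate alone.

**Definition 1.** For $\eta\in(0,1/2)$, the *radius loss* $\Lambda_\eta(k,d)$ of a norm on $\mathbb R^d$ is the infimum of all $\lambda\ge1$ such that $\mathrm{Cert}_{R/\lambda}\ge\mathrm{Rob}_R-\eta$ for every $k$-task problem and every $R>0$. A problem is *$(\gamma,\lambda)$-hard* if, for some $R$,
$$\mathrm{Rob}_R\ge1-\gamma\qquad\text{and}\qquad\mathrm{Cert}_{R/\lambda}\le\tfrac12+\gamma .$$

A $(\gamma,\lambda)$-hard problem with $2\gamma<1/2-\eta$ shows that $\Lambda_\eta\ge\lambda$.

**Theorem 1.** *For every norm, $\Lambda_\eta(k,d)\le\min\{\sqrt k,\,2d/\eta\}$. For the $\ell_\infty$ norm and every $\gamma\in(0,1/2)$, there is a $(\gamma,\Omega_\gamma(\min\{\sqrt k,d\}))$-hard problem whenever $k$ and $d$ are large enough in terms of $\gamma$. Hence, for $\ell_\infty$ attacks,*
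$$\Lambda_\eta(k,d)=\Theta_\eta\big(\min\{\sqrt k,\,d\}\big).$$
*For $\ell_1$ attacks and $d\ge k$, we also have $\Lambda_\eta(k,d)=\Theta_\eta(\sqrt k)$.*

The proof is in Appx. A.2 and rests on Lemma 1 below.

**Proof sketch:** Given any representation, we use quantiles of the margins to divide the inputs into regions, each with its own scale $S$. We run a random walk that may not leave its region. Few moves are blocked, so the labels along the walk still decorrelate. Over the same time, the features move by only $o(\sqrt k)\,S$. Such a displacement carries $o(k)$ bits at margin $S$, which is too little for $k$ independently chosen tasks.

**Intuition:** A typical input is close to the decision boundary of a small fraction of the tasks. The representation must respond to those tasks, and the criterion charges that response to every other task too. One can keep $g$ Lipschitz and pay $\sqrt k$, or make it piecewise constant and pay $d$. For $\ell_\infty$ attacks, nothing improves on the better of these two choices by more than a constant factor.

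### 3.1 Hard Problems

All our lower bounds come from one construction. Let $Q_n$ be the union of the edges of $[0,1]^n$, with its path metric and normalized length measure. Put
$$\mathcal X=Q_n^m\subset\mathbb R^N,\qquad N=mn .$$
Give $\mathcal X$ the product measure $\mu$, and let $\rho$ be the maximum of the $m$ path metrics. For $n=1$, this is the solid cube with the $\ell_\infty$ metric.

Let $[x]\in\{\pm1\}^N$ be the coordinatewise sign of $x-\frac12\mathbf 1$, with $\operatorname{sgn}0=1$, and let
$$y_a(x)=\operatorname{sgn}\langle a,[x]\rangle .$$
The parameter $a$ ranges over a set $\mathcal A$, which is either the standard basis (*coordinate tasks*) or $\{\pm1\}^N$ (*majority tasks*). A hard problem contains one copy of $\mathcal X$ for each assignment $\omega=(a_1,\dots,a_k)\in\mathcal A^k$. The representation may differ between copies, but the probes are shared.

**Lemma 1.** *For every $\gamma>0$ there is $C\ge1$ with the following property. Suppose that*
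$$0<\theta\le1,\qquad \theta m\ge C,\qquad k\ge C\max\{N,\,n/\theta^2\}.$$
*Fix unit vectors $w_j$, biases $b_j$, and a Borel map $g_\omega:\mathcal X\to\mathbb R^r$ for each $\omega\in\mathcal A^k$. Draw $\omega$ and $j$ uniformly and $x\sim\mu$, independently. Then $g_\omega$ certifies task $j$ at $(x,y_{a_j}(x))$, for $\rho$-balls of radius $\theta$, with probability at most $1/2+\gamma$.*

The proof is in Appx. A.1.

### 3.2 The Bound on the Loss

For a two-class head $W$ and the softmax cross-entropy loss, the population form of [1, Thm. 1] is
$$\mathcal L_{\rm adv}\le\mathcal U_\epsilon:=\mathcal L+2\max_i\|W_i\|_2\;\mathbb E\,s_\epsilon(x),$$
where $\mathcal L$ is the clean loss. The hard problems limit this bound as well.

**Corollary 1.** *On a $(\gamma,\lambda)$-hard problem with $\gamma<1/2$ and radius $R$, some representation and heads have average adversarial loss $O(\gamma\log(1/\gamma))$ at radius $R$. For every representation and all heads, the average of $\mathcal U_{R/\lambda}$ over the tasks is at least $(1/2-\gamma)\log2$.*

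## 4 Euclidean Attacks

For $\ell_2$ attacks, both terms of Theorem 1 can be improved polynomially.

**Theorem 2.** *For $\ell_2$ attacks and $k,d\ge2$,*
$$\Omega_\eta\Big(\min\{k^{1/3},\sqrt{d\log d}\}\Big)\ \le\ \Lambda_\eta(k,d)\ \le\ O_\eta\Big(\min\{(k\log k)^{3/8},\sqrt{d\log d}\}\Big).$$
*In particular, $\Lambda_\eta(k,d)=\Theta_\eta(\sqrt{d\log d})$ when $k\ge(d\log d)^{3/2}$. As in Theorem 1, the lower bound comes from hard problems with any fixed $\gamma$.*

The proof is in Appx. A.3.

**Proof sketch:** For the lower bound, we apply Lemma 1 to majority tasks with $n\asymp m$, and project $\mathcal X$ to dimension $O(m^2/\log m)$. For the upper bound in $d$, we round a reversible walk on the data distribution to a partition. For the upper bound in $k$, we sample about $k^{1/4}$ tasks and quantize their scores. One ridge regression step then corrects all $k$ scores.

**Intuition:** A Euclidean attack changes many scores at once only along directions shared by many gradients. There are few such directions at each input, and a small sample of the tasks detects them. The representation can be made nearly piecewise constant along these directions and left Lipschitz along the others.

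## 5 Discussion

**Significance:** A worst-case improvement of the results in [1] cannot come from a different pretraining objective, architecture or regularizer. A fixed Mahalanobis norm does not help either, since it can be absorbed into $g$. The certificate itself has to change. One option is to measure sensitivity in $\ell_\infty$ and probes in $\ell_1$, in the spirit of $\ell_\infty$-distance networks [14]. The signed-distance representation of Appx. A.2 then has radius loss 1 for every $k$ and every attack norm.

**Comparison of the theorems:** Theorem 1 is sharp in both $k$ and $d$ for $\ell_\infty$ attacks. Theorem 2 is sharp in $d$, including the logarithm, and separates $\ell_2$ from both $\ell_1$ and $\ell_\infty$. We have not determined the Euclidean exponent of $k$ within $[1/3,3/8]$.

**Clarification:** These are worst-case statements. The hard distributions are mixtures of many copies of $\mathcal X$, and we do not claim that they explain the measured gap in [1]. A positive robust error is necessary: if all tasks have perfectly robust classifiers, the vector of their predictions has zero sensitivity on the data. The upper bounds prove that good representations exist, without addressing how to learn them.

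## 6 Conclusion

Certifying many linear probes through one Euclidean sensitivity has a cost that pretraining cannot remove. For $\ell_\infty$ attacks, this cost is a factor $\Theta(\min\{\sqrt k,d\})$ in the radius. For $\ell_2$ attacks it is polynomially smaller, but it still grows polynomially with the number of tasks until it reaches $\Theta(\sqrt{d\log d})$.

## A Proofs and Auxiliary Results

We begin with three auxiliary results. Logarithms are natural. Measures are completed, which makes $s_\epsilon$ measurable.

**Lemma 2** (Markov type 2 [15]). *If $(X_t)$ is a stationary reversible Markov chain and $\Psi$ is a measurable map into a Euclidean space, then*
$$\mathbb E\|\Psi(X_t)-\Psi(X_0)\|_2^2\le t\,\mathbb E\|\Psi(X_1)-\Psi(X_0)\|_2^2 .$$

*Proof.* For bounded real $\Psi$, apply the spectral theorem and the inequality $1-\lambda^t\le t(1-\lambda)$ on $[-1,1]$. In general, truncate each coordinate, use Fatou's lemma and sum. ∎

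The next lemma is a form of correlated sampling [16, 17] that applies to a whole ball. For probability densities $K(x,\cdot)$ on $\mathbb R^p$, put $K_\epsilon(x,z)=\inf_{x'\in B(x,\epsilon)}K(x',z)$. This function is Borel for every kernel we use.

**Lemma 3.** *There is a random Borel map $\pi:\mathbb R^d\to\mathbb R^p$ with the following property. For each $x$, there is a random variable $z_x$ with density $K(x,\cdot)$ such that*
$$\mathbb P[\pi\equiv z_x\text{ on }B(x,\epsilon)]\ge\int K_{2\epsilon}(x,z)\,dz=\mathbb E\,\frac{K_{2\epsilon}(x,z_x)}{K(x,z_x)} .$$

*Proof.* Take a unit-rate Poisson process of points $(z,u,t)\in\mathbb R^p\times(0,\infty)^2$, ordered by $t$. Let $\pi(x')$ be the $z$-coordinate of the first point with $u\le K_\epsilon(x',z)$, or $0$ if there is no first point. Define $z_x$ in the same way from $K(x,\cdot)$. The pair $(z,u)$ defining $z_x$ is uniform under the graph of $K(x,\cdot)$, so it lies under the graph of $K_{2\epsilon}(x,\cdot)$ with the stated probability. In that case every $x'\in B(x,\epsilon)$ selects it, because $K_{2\epsilon}(x,\cdot)\le K_\epsilon(x',\cdot)\le K(x,\cdot)$. ∎

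**Lemma 4.** *Fix an integer $\kappa\ge1$. For large $m$, $N=\kappa m^2$ and $d_0=\lceil5N/\log m\rceil$, there is a linear map $\Pi:\mathbb R^N\to\mathbb R^{d_0}$ such that*

1. *$\|\Pi v\|_2\le2\|v\|_2$ whenever $v$ has at most $2m$ nonzero entries;*
2. *$\|\Pi v\|_2>4\sqrt m$ whenever $v\in\{0,\pm1\}^N$ has at least $120m$ nonzero entries.*

*Proof.* Give $\Pi$ independent $\mathcal N(0,1/d_0)$ entries. A fixed set of $2m$ columns has operator norm above $1+\sqrt{2m/d_0}+t$ with probability at most $e^{-d_0t^2/2}$ [18]. So the first property fails with probability at most $N^{2m}e^{-d_0/8}=o(1)$.

A vector with $h\ge120m$ nonzero entries violates the second property with probability at most $(16em/h)^{d_0/2}$, by the Chernoff bound for $\chi^2_{d_0}$. We sum separately over $h\le m^{3/2}$ and $h>m^{3/2}$. The total is at most
$$(2N+1)^{m^{3/2}}e^{-d_0/2}+3^N\big(16e/\sqrt m\big)^{d_0/2}=o(1),$$
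since $m^{3/2}\log N=o(d_0)$ and $\log3<5/4$. ∎

### A.1 Proof of Lemma 1

Suppose that the lemma fails for some $\gamma$. Then there is a sequence of counterexamples with
$$\theta m\to\infty,\qquad N=o(k),\qquad n/\theta^2=o(k).$$
In particular $N\to\infty$. Fix an integer $L$ with $4/\sqrt L<\gamma$. Implied constants may depend on $L$. In Steps 1–3 we fix $\omega$ and write $g=g_\omega$ and $s=s_\theta$. All estimates are uniform in $\omega$.

A *move* from $x=(x_1,\dots,x_m)\in\mathcal X$ is defined as follows. Choose one of the $N$ coordinates uniformly, say in factor $i$. Let $v$ be the vertex of $Q_n$ nearest to $x_i$, and flip the chosen coordinate to get $v'$. Replace $x_i$ by a uniform point $x_i'$ among those whose nearest vertex is $v'$. The *track* of the move is the path $x_i\to v\to v'\to x_i'$, with the other factors fixed. Its length is at most 2.

For $x\sim\mu$, the law of $(x,x')$ is symmetric, and reversing a move reverses its track. Each of the three legs lies in a uniformly distributed edge of factor $i$, independent of the other factors. Thus, for nonnegative functions $\psi_1,\dots,\psi_m$,
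$$\mathbb E\int_{\rm track}\psi_i\ \le\ \frac3m\sum_{i=1}^m\int\psi_i\,d\mu .\tag{2}$$

**Step 1: a scale that rarely changes.** For $l=1,\dots,L$, let $q_l(x)$ be the $\lceil lk/L\rceil$-th largest of $|f_1(x)|,\dots,|f_k(x)|$. Since the probes have unit norm,
$$|q_l(x)-q_l(z)|\le\|g(x)-g(z)\|_2\le\min\{s(x),s(z)\}\qquad\text{if }\rho(x,z)\le\theta .\tag{3}$$
For $\nu\in\mathbb Z$, define
$$A_{l,\nu}=\{z:\ s(z)\le q_l(z),\ \ 2^\nu\le q_l(z)<2^{\nu+1}\}.$$
By (3), $q_l<2^{\nu+2}$ within distance $\theta$ of any point of $A_{l,\nu}$. Hence points of $A_{l,\nu}$ and $A_{l,\nu'}$ are more than $\theta$ apart when $|\nu-\nu'|\ge2$.

For each $l$, form the union of these sets over even $\nu$ and the union over odd $\nu$. This gives at most $2L$ nonempty sets. Let $u$ be the distance function to one of them. On each product of $m$ edges, $u$ is 1-Lipschitz for $\ell_\infty$, so $\sum_i|\partial_iu|\le1$ almost everywhere. By (2), the interval $u(\text{track})$ has expected length at most $3/m$.

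We now use region growing [19]. Given $\rho_0\in(0,\theta/2)$, call a move *blocked* if one of these distance functions equals $\rho_0$ somewhere on its track. By averaging, we can fix $\rho_0$ so that a move from $x\sim\mu$ is blocked with probability
$$p\le\frac{12L}{\theta m}=o(1).\tag{4}$$

The *type* of $x$ is the set of pairs $(l,\nu)$ with $\rho(x,A_{l,\nu})<\rho_0$. For fixed $l$ and a fixed parity of $\nu$, the open $\rho_0$-neighborhoods of the sets $A_{l,\nu}$ are disjoint. An unblocked track lies entirely outside their union or entirely inside it. In the latter case it lies in one of them, by connectedness. So types are finite and are constant on unblocked tracks.

If the type of $x$ is empty, put $S(x)=\infty$. Otherwise, let $(l,\nu)$ be its lexicographically largest pair and put $S(x)=2^{\nu-1}$. We claim:

- **(a)** At most $k/L$ of the tasks certified at $x$ have $|f_j(x)|<S(x)$.
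- **(b)** The image under $g$ of the ball of radius $\theta/2$ around $x$ has diameter at most $8S(x)$.

Call task $j$ *confident* at $x$ if $|f_j(x)|>0$ and $|f_j(x)|\ge s(x)$. Certified tasks are confident. If at least $l'k/L$ tasks are confident, then $x$ belongs to some $A_{l',\nu'}$, so $l'$ occurs in its type. This proves (a) for the empty type, where (b) is vacuous.

For a nonempty type, the same observation shows that at most $(l+1)k/L$ tasks are confident. Choose $z\in A_{l,\nu}$ with $\rho(x,z)<\theta/2$. By (3),
$$2S(x)\le q_l(z)\le q_l(x)+s(x).$$
If $s(x)\ge S(x)$, every confident task has $|f_j(x)|\ge S(x)$. Otherwise $q_l(x)>S(x)>s(x)$, and at least $lk/L$ confident tasks have this property. This proves (a). The ball in (b) lies within distance $\theta$ of $z$, and $s(z)\le q_l(z)<4S(x)$. This proves (b).

Define a Markov chain with $X_0\sim\mu$. At each step it stays put with probability $1/2$. Otherwise it proposes a move, and performs it unless it is blocked. Blocking is symmetric, so the chain is stationary and reversible. The value $S=S(X_t)$ does not depend on $t$.

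**Step 2: the features move slowly.** We average over small cubes, as in proofs of metric cotype [11]. Divide every edge of $Q_n$ into $M=\lceil2/\theta\rceil$ equal segments, and call a product of $m$ segments a *box*. Let $\tilde g$ be the continuous map that is multi-affine on each box and agrees with $g$ at its corners. Let $D$ be the diameter of the set of corner values of a box. Boxes have diameter at most $\theta/2$, so (b) gives, for every $x$ in the box,
$$D\le8S(x),\qquad\|\tilde g(x)-g(x)\|_2\le8S(x).\tag{5}$$

In local coordinates $\tau\in(0,1)^m$, we have $\tilde g(\tau)=\mathbb E\,g(\xi)$, where the corner $\xi$ has independent Bernoulli$(\tau_i)$ entries. Bessel's inequality for the orthonormal variables $(\xi_i-\tau_i)/\sqrt{\tau_i(1-\tau_i)}$ gives
$$\sum_i\tau_i(1-\tau_i)\,\|\partial\tilde g/\partial\tau_i\|_2^2\le D^2 .$$
The $i$-th derivative does not depend on $\tau_i$, and $\int_0^1\tau_i(1-\tau_i)\,d\tau_i=1/6$. Let $\psi_i=\|\partial_i\tilde g\|_2^2/D^2$, with derivatives in arc length and $0/0=0$. Integrating over each box yields $\sum_i\int\psi_i\,d\mu\le6M^2$.

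On an unblocked track with $S<\infty$, (5) and Cauchy–Schwarz give
$$\|\tilde g(x')-\tilde g(x)\|_2^2\le128\,S^2\int_{\rm track}\psi_i .$$
Put $\Psi=\tilde g/S$, where division by $\infty$ gives $0$. By (2), $\mathbb E\|\Psi(X_1)-\Psi(X_0)\|_2^2=O(1/(\theta^2m))$. For $t=O(N)$, Lemma 2 and (5) now imply
$$\mathbb E\Big\|\frac{g(X_t)-g(X_0)}S\Big\|_2^2=O\Big(1+\frac N{\theta^2m}\Big)=O(n/\theta^2)=o(k).\tag{6}$$

**Step 3: the labels decorrelate.** There is $\beta=\beta(L)\in(0,1)$ such that, for large $N$ and uniform $a\in\mathcal A$,
$$|\langle[x],[x']\rangle|\le\beta N\quad\Longrightarrow\quad|\mathbb E_a\,y_a(x)y_a(x')|\le1/L.\tag{7}$$
For coordinate tasks, the expectation equals $\langle[x],[x']\rangle/N$. For majority tasks, (7) follows from the central limit theorem. Indeed, if $N\to\infty$ and $\langle[x],[x']\rangle/N\to0$, then $(\langle a,[x]\rangle,\langle a,[x']\rangle)/\sqrt N$ converges to a pair of independent standard normal variables.

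Let $t_0=\lceil4N/\beta\rceil$ and $t_0\le t=O(N)$. Let $E$ be the event $|\langle[X_0],[X_t]\rangle|>\beta N$. First consider the *free* chain, which performs every proposed move. Its rounded process has the law of the chain that resamples one uniform coordinate per step. The probability that at least $\beta N/2$ coordinates are never resampled is at most $2^N(1-\beta/2)^t\le e^{-N}$. The resampled coordinates contribute independent signs. Hoeffding's inequality therefore gives $\mathbb P_{\rm free}(E)\le3e^{-\beta^2N/8}$.

Let $p(x)$ be the blocking probability at $x$. The transition law of our chain at $x$ has density at most $1+p(x)$ with respect to the free one. By stationarity, the relative entropy between the two laws of $t$-step paths is at most $tp$. Data processing and (4) give
$$\mathbb P(E)\le\frac{tp+\log2}{\log(1/\mathbb P_{\rm free}(E))}=o(1).\tag{8}$$

**Step 4: slow features cannot follow the labels.** We combine a mutual information bound [20] with Gaussian perturbation of a margin classifier [21]. Draw $\omega$ uniformly and run the corresponding chain. Put $T=L^2$. For $t=1,\dots,T$, let
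$$Z_t=X_{t\,t_0},\qquad V_t=\frac{g_\omega(Z_t)-g_\omega(X_0)}S+\frac{\Gamma_t}{\sqrt L},$$
where the $\Gamma_t\sim\mathcal N(0,I_r)$ are independent. Let $\mathcal M=([Z_t],V_t)_{t\le T}$.

Given $\omega$ and the path, compare the law of $\mathcal M$ with the product of uniform laws on $\{\pm1\}^N$ and laws $\mathcal N(0,I_r/L)$. The expected relative entropy bounds the mutual information, so (6) gives
$$I(\omega;\mathcal M)\le TN\log2+\frac L2\sum_{t\le T}\mathbb E\Big\|\frac{g_\omega(Z_t)-g_\omega(X_0)}S\Big\|_2^2=o(k).$$
The $a_j$ are independent, so $\sum_jI(a_j;\mathcal M)\le I(\omega;\mathcal M)$. By Pinsker's inequality, the law of $(a_j,\mathcal M)$ is within total variation $o(1)$ of the product of its marginals, on average over $j$.

Consider the following function of $(a_j,\mathcal M)$:
$$\Xi_j=\max_{c\in\mathbb R}\ \frac1T\,\#\{t:\ \operatorname{sgn}(\langle w_j,V_t\rangle+c)=y_{a_j}(Z_t)\}.$$
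Let $P$ be the certification probability in the lemma. The choice $c=f_j(X_0)/S$ gives
$$\langle w_j,V_t\rangle+c=f_j(Z_t)/S+\langle w_j,\Gamma_t\rangle/\sqrt L .$$
The last term has absolute value at least 1 with probability at most $1/L$. Since $Z_t\sim\mu$ given $\omega$, property (a) implies
$$\frac1k\sum_j\mathbb E\,\Xi_j\ge P-\frac2L .\tag{9}$$

Now let $a_j$ be independent of $\mathcal M$. By (8), with probability $1-o(1)$ all pairs $Z_t,Z_{t'}$ with $t\ne t'$ satisfy the hypothesis of (7). Condition on such a value of $\mathcal M$. Sort the indices by $\langle w_j,V_t\rangle$ and divide them into $L$ consecutive blocks of size $L$. By (7), the sum of the labels in a block has second moment at most $2L$. Every threshold rule is constant on all blocks but at most one. Hence
$$\Xi_j\le\frac12+\frac1L+\frac1{2T}\sum_{\rm blocks}\Big|\sum_{t\in\rm block}y_{a_j}(Z_t)\Big|,$$
and the conditional expectation of the right side is at most $\frac12+\frac1L+\frac1{\sqrt{2L}}$.

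Passing back to the joint law costs $o(1)$ on average over $j$. With (9), this gives $P\le1/2+4/\sqrt L+o(1)$, which contradicts $P>1/2+\gamma$. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

**Upper bounds.** Scale so that $R=1$, and fix classifiers $h_j$. Define
$$\phi_j(x)=h_j(x)\,\min\{1,\ \operatorname{dist}(x,\{h_j\ne h_j(x)\})\}.$$
This function is 1-Lipschitz. For two points in the same class this is immediate. For opposite classes, the segment between them meets the closures of both classes. If $h_j\equiv y_j$ on $B(x,1)$, then $y_j\phi_j(x)=1$.

In all upper bounds we take $w_j=e_j$ and $b_j=0$. The representation $g=(\phi_j)_j$ has $s_\epsilon\le\epsilon\sqrt k$, so $\Lambda_\eta\le\sqrt k$.

Next, apply Lemma 3 with $K(x,\cdot)$ uniform on $B(x,1)$, and let $g=(h_j\circ\pi)_j$. With probability at least $(1-2\epsilon)^d\ge1-2\epsilon d$, the map $\pi$ sends all of $B(x,\epsilon)$ to one point of $B(x,1)$. Then $s_\epsilon(x)=0$, and every task that is robustly correct at $x$ is certified. Averaging over the data and fixing a good $\pi$ gives $\Lambda_\eta\le2d/\eta$.

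**From Lemma 1 to hard problems.** Let $\Pi:\mathbb R^N\to\mathbb R^d$ be linear. Choose translations $\tau_\omega$ that place the sets $\Pi\mathcal X+\tau_\omega$ more than $2R$ apart. Draw $\omega$ uniformly and $x\sim\mu$. The input is $\Pi x+\tau_\omega$, and its labels are $y_{a_j}(x)$. Suppose that
$$\rho(x,x')\le\theta\quad\Longrightarrow\quad\|\Pi(x-x')\|\le\epsilon.\tag{10}$$
For any representation $g$, the maps $g_\omega(x)=g(\Pi x+\tau_\omega)$ have sensitivity at radius $\theta$ no larger than that of $g$ at radius $\epsilon$. So $\mathrm{Cert}_\epsilon\le1/2+\gamma$ whenever Lemma 1 applies.

Call $x$ *safe* for $a$ if $y_a(x')=y_a(x)$ for all $x'\in\mathcal X$ with $\|\Pi(x-x')\|\le2R$. Balls of radius $R$ around safe inputs with opposite labels are disjoint. Hence $\mathrm{Rob}_R$ is at least the probability that $x$ is safe for a uniform $a$. Below, $C=C(\gamma)$ is the constant of Lemma 1.

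**Lower bound for $\ell_\infty$.** Use coordinate tasks with $n=1$ and $m=\min\{d,\lfloor\sqrt k\rfloor\}\ge C$. Let $\Pi$ be the inclusion and $\epsilon=\theta=C/m$. Then (10) holds, and Lemma 1 applies because $k\ge m^2$. Take $R=\gamma/4$. A point is safe if the relevant coordinate is more than $2R$ from $1/2$, which has probability $1-\gamma$. The problem is $(\gamma,\gamma m/(4C))$-hard.

When $m$ is bounded, the claimed bound on $\Lambda_\eta$ follows from $\Lambda_\eta\ge1$. The same remark covers small parameters in the other lower bounds.

**Lower bound for $\ell_1$.** Use majority tasks with $\theta=1$, $m=\lceil C\rceil$ and $n=\lfloor k/(Cm)\rfloor$. Then Lemma 1 applies and $N\le d$. The inclusion satisfies (10) with $\epsilon=m$. If $\|x-x'\|_1\le2R$, then $[x]$ and $[x']$ differ in at most $2R+m$ coordinates. So $x$ is safe when $|\langle a,[x]\rangle|>4R+2m$. For uniform $a\in\{\pm1\}^N$,
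$$\mathbb P\big[|\langle a,[x]\rangle|\le t\big]=O\big((t+1)/\sqrt N\big).\tag{11}$$
For large $k$ we may therefore take $R=\Omega(\gamma\sqrt N)$, which gives $R/\epsilon=\Omega_\gamma(\sqrt k)$. ∎

**Proof of Corollary 1.** Let $\ell(t)=\log(1+e^{-t})$. Choose classifiers $h_j$ with average robust error at most $2\gamma$, and take $g=(h_j)_j$. The logit differences $\log(1/\gamma)\,h_j$ have average adversarial loss at most $\gamma+2\gamma\log(1+1/\gamma)$.

For the second claim, consider any $g$ and $W$, and put $w=W_1-W_2$ and $\epsilon=R/\lambda$. If $w=0$, the clean loss is $\log2$. Otherwise, wherever the normalized probe is not certified, we have $y\langle w,g(x)\rangle\le\|w\|_2s_\epsilon(x)$. Since $\ell$ is decreasing and 1-Lipschitz, at these points
$$\ell(y\langle w,g(x)\rangle)+\|w\|_2\,s_\epsilon(x)\ge\ell(0)=\log2 .$$
Now use $\|w\|_2\le2\max_i\|W_i\|_2$, and average over inputs and tasks. ∎

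### A.3 Proof of Theorem 2

All vector norms in this section are Euclidean, and matrix norms are operator norms.

**Lower bound.** Use majority tasks with $n=\kappa m$. By (11), we can choose $\kappa=\kappa(\gamma)$ so that $|\langle a,[x]\rangle|>240m$ with probability at least $1-\gamma$. Let
$$m=\Big\lfloor\min\Big\{k^{1/3},\sqrt{d\log d/(10\kappa)}\Big\}\Big\rfloor,\qquad\theta=C/m,$$
and assume that $m$ is large. Then $CN=C\kappa m^2\le k$ and $Cn/\theta^2=\kappa m^3/C\le k$, after increasing $C$ so that $C\ge\kappa$. Thus Lemma 1 applies.

We also have $d_0\le d$ in Lemma 4. Indeed, $m^2/\log m$ is increasing, and the logarithm of $\sqrt{d\log d/(10\kappa)}$ is at least $\frac12\log d$ for large $d$. Take $\Pi$ from that lemma, padded with zeros.

If $\rho(x,x')\le\theta\le1$, then $x-x'$ has at most $2m$ nonzero entries and norm at most $\theta\sqrt m$. So (10) holds with $\epsilon=2\theta\sqrt m$.

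Take $R=\sqrt m$, and let $\bar x=([x]+\mathbf 1)/2$ be the vertex nearest to $x$. The vector $x-\bar x$ has at most $m$ nonzero entries and norm at most $\sqrt m/2$, so $\|\Pi(x-\bar x)\|\le\sqrt m$. Therefore $\|\Pi(x-x')\|\le2R$ implies $\|\Pi(\bar x-\bar x')\|\le4\sqrt m$. By Lemma 4, $[x]$ and $[x']$ then differ in fewer than $120m$ coordinates. Every $x$ with $|\langle a,[x]\rangle|>240m$ is thus safe, and the problem is $(\gamma,m/(2C))$-hard.

**Upper bound in $d$.** Scale so that $R=1$, and let $\phi_j$ be as in Appx. A.2. We use the chain of the proximal sampler [22] and an entropy increment argument in the style of [23].

Put $\sigma^2=\eta/(12d)$, and draw $X_0$ from the input distribution. Let $U_t=X_t+\sigma\Gamma_t$, with independent standard Gaussian vectors $\Gamma_t$. Draw $X_{t+1}$ from the conditional law of $X_0$ given $U_0$, evaluated at $U_t$. Given $X_1$, the variables $U_0$ and $U_1$ are independent with law $\mathcal N(X_1,\sigma^2I)$. Hence $(U_t)$ is stationary and reversible.

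For 1-Lipschitz $\phi$, the Gaussian Poincaré inequality gives $\mathbb E(\phi(U_1)-\phi(U_0))^2\le2\sigma^2$. By Lemma 2, for $t\le d$,
$$\mathbb E(\phi(U_t)-\phi(X_0))^2\le4t\sigma^2+2d\sigma^2\le6d\sigma^2=\eta/2.\tag{12}$$

Let $H_t=h(U_t\mid X_0)$ denote conditional differential entropy, so that $H_0=\frac d2\log(2\pi e\sigma^2)$. Apply (12) to the coordinate functions and use the maximum entropy property of the Gaussian. This gives $H_0\le H_t\le H_0+\frac d2\log(6d)$ for $t\le d$. We can therefore fix $1\le t\le d$ with $H_t-H_{t-1}\le\frac12\log(6d)$. The Markov property gives $h(U_t\mid X_0,\Gamma_0)\ge h(U_t\mid X_1)=H_{t-1}$, so
$$I(\Gamma_0;U_t\mid X_0)\le\tfrac12\log(6d).$$
A law with mean $v$ has relative entropy at least $\|v\|^2/2$ from the standard Gaussian. Hence $\bar\Gamma=\mathbb E[\Gamma_0\mid X_0,U_t]$ satisfies $\mathbb E\|\bar\Gamma\|^2\le\log(6d)$.

Let $K(x,\cdot)$ be the density of $U_t$ when the chain starts at $X_0=x$. Changing $x$ changes only the mean of the first Gaussian. Using $e^u\ge1+u$,
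$$\frac{K(x+\delta,z)}{K(x,z)}=\mathbb E\Big[e^{\langle\Gamma_0,\delta\rangle/\sigma-\|\delta\|^2/(2\sigma^2)}\ \Big|\ X_0=x,\,U_t=z\Big]\ge1-\frac{\|\bar\Gamma\|\,\|\delta\|}\sigma-\frac{\|\delta\|^2}{2\sigma^2}.$$
Take $\epsilon=\eta\sigma/(8\sqrt{\log(6d)})$ and apply Lemma 3. For a random input $x$, the map $\pi$ equals $z_x$ throughout $B(x,\epsilon)$, except with probability at most $\eta/4+\eta^2/32\le\eta/2$. By (12), for each $j$ we have $|\phi_j(z_x)-\phi_j(x)|<1$, except with probability at most $\eta/2$. When both events hold, $g=(\phi_j\circ\pi)_j$ certifies task $j$ if $h_j$ is robustly correct at $x$. Fixing a good $\pi$ gives
$$\Lambda_\eta\le28\,\eta^{-3/2}\sqrt{d\log(6d)}.$$

**Upper bound in $k$.** Again let $R=1$. For a bounded 1-Lipschitz function $\phi_j$, Lasry–Lions regularization [24] gives a 1-Lipschitz function $F_j$ with $|F_j-\phi_j|\le1/4$, whose gradient is Lipschitz with an absolute constant. Let $J_x$ be the Jacobian of $F=(F_1,\dots,F_k)$.

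Sample $n$ tasks independently and uniformly, where $n$ is chosen below. Let $\Phi:\mathbb R^d\to\mathbb R^n$ list their functions $F_j$, and let $A_x$ be its Jacobian. Row by row, we obtain
$$\|A_{x+\delta}-A_x\|=O(\sqrt n\,\|\delta\|),\qquad\|\Phi(x+\delta)-\Phi(x)-A_x\delta\|=O(\sqrt n\,\|\delta\|^2).\tag{13}$$
The same estimates hold for $J$ and $F$, with $k$ in place of $n$.

Put $\epsilon=\alpha n^{-3/2}$ for a small $\alpha=\alpha(\eta)\le1$. Apply Lemma 3 to the densities of $\mathcal N(\Phi(x),n^{-2}I_n)$, and define
$$v(x)=\operatorname*{argmin}_{v\in\mathbb R^d}\ \|v\|^2+\|\Phi(x)+A_xv-\pi(x)\|^2,\qquad g(x)=F(x)+J_xv(x).$$

Fix $x$, and write $z_x=\Phi(x)+\Gamma/n$ with $\Gamma$ standard Gaussian. We claim that each of the following events fails with probability at most $\eta/3$.

1. $\|\Gamma\|^2\le3n/\eta$.
2. $\pi\equiv z_x$ on $B(x,\epsilon)$.
3. $\frac1k\|J_xu\|^2\le\frac2n\|A_xu\|^2+\lambda\|u\|^2$ for all $u$, where $\lambda=16\log(3k/\eta)/n$.

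For the first event, this is Markov's inequality.

For the second, let $\|\delta\|\le2\epsilon$ and $\Delta=\Phi(x+\delta)-\Phi(x)$, so that $\|\Delta\|\le2\epsilon\sqrt n$. By (13),
$$\frac{K(x+\delta,z_x)}{K(x,z_x)}=e^{n\langle\Gamma,\Delta\rangle-n^2\|\Delta\|^2/2}\ge1-2\epsilon n\|A_x^\top\Gamma\|-O(\epsilon^2n^{3/2})\|\Gamma\|-2\epsilon^2n^3 .$$
Both $\mathbb E\|A_x^\top\Gamma\|$ and $\mathbb E\|\Gamma\|$ are at most $\sqrt n$. The right side thus has expectation $1-O(\alpha)$, and Lemma 3 gives the claim for small $\alpha$.

The third event is a standard subsampling estimate, in the spirit of [25]. It is trivial if $\lambda>1$. Otherwise we use the matrix Chernoff bound [26]: if $n$ independent positive semidefinite matrices of dimension at most $k$ have mean $I$ and norm at most $b$, their sum dominates $\frac n2I$ except with probability $ke^{-n/(8b)}$. Put $\Sigma=J_x^\top J_x/k$. On the span of the $k$ gradients, apply this bound to the matrices
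$$(\Sigma+\lambda I)^{-1/2}\big(\nabla F_j\nabla F_j^\top+\lambda I\big)(\Sigma+\lambda I)^{-1/2}$$
of the sampled tasks, with $b=2/\lambda$. With probability at least $1-\eta/3$, we get $A_x^\top A_x+n\lambda I\succeq\frac n2(\Sigma+\lambda I)$, which is the third event.

Assume now that all three events hold. Implied constants depend only on $\eta$. Let $x'=x+\delta$ with $\|\delta\|\le\epsilon$. We drop the argument $x$ and mark quantities at $x'$ with a prime. Put $\zeta=\Phi+Av-z_x$. Optimality of $v$ and $v'$ gives
$$v=-A^\top\zeta,\qquad v'=-A'^\top\zeta' .$$
Comparison with the zero vector shows that $v,v',\zeta,\zeta'$ all have norm at most $\|\Gamma\|/n+\epsilon\sqrt n=O(n^{-1/2})$.

Let $u=\delta+v'-v$. By (13),
$$\zeta'-\zeta=Au+e,\qquad e=(A'-A)v'+(\Phi'-\Phi-A\delta),\qquad\|e\|=O(\epsilon).$$
Subtracting the two optimality conditions gives
$$u+A^\top Au=\delta-(A'-A)^\top\zeta'-A^\top e .$$
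The first two terms on the right have norm $O(\epsilon)$. Taking the inner product with $u$ yields $\|u\|^2+\|Au\|^2\le O(\epsilon)(\|u\|+\|Au\|)$. Hence $\|u\|$ and $\|Au\|$ are both $O(\epsilon)$.

Finally,
$$g(x')-g(x)=Ju+(J'-J)v'+(F'-F-J\delta).$$
The third event bounds the first term by $O(\epsilon\sqrt{k\log k/n})$. The other two terms are $O(\epsilon\sqrt{k/n})$ and $O(\epsilon^2\sqrt k)$. Therefore
$$s_\epsilon(x)=O\big(\sqrt{k\log k}/n^2\big),\qquad|g_j(x)-F_j(x)|\le\|v\|=O(n^{-1/2}).$$

Take $n=\lceil C'(k\log k)^{1/4}\rceil$, with $C'=C'(\eta)$ large enough that both quantities are at most $1/4$. Every task that is robustly correct at $x$ then has $y_jg_j(x)\ge1/2$ and is certified. For each $x$, this happens with probability at least $1-\eta$ over the sample and $\pi$. Averaging over the data and fixing a good choice gives
$$\Lambda_\eta\le1/\epsilon=O_\eta\big((k\log k)^{3/8}\big).\qquad∎$$
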